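# Lower bounds on candidate sets and linear programs for fitting generalized circles

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the problem of translating and scaling the unit circle of a polyhedral norm $k_1$ so that the weighted sum of its $k_2$-distances to $n$ given points is smallest, where $k_2$ is a second polyhedral norm. For unit circles with $s$ and $t$ vertices, Körner, Brimberg, Juel and Schöbel found $O((nst)^3)$ candidates that include an optimal circle for every choice of weights. We show that the worst-case size of a smallest such set is $\Theta(n^3(s+t)^3)$. Our main result is that linear programming cannot lower the exponent of $n$. For rectangular distance and one fixed dodecagon, there are point sets for which every exact linear formulation with constraints independent of the weights has at least $n^{3-o(1)}$ inequalities. In dimension $\nu\ge2$, every rational polyhedral $k_2$ admits a fixed $k_1$ for which the exponent is $\nu+1$, and this is best possible. No complexity hypothesis is used.

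**Keywords** Circle location · Minisum · Polyhedral norms · Finite dominating set · Extension complexity

**Mathematics Subject Classification** 90B85 · 90C05 · 90C26 · 52B12

## 1 Introduction

Circles are fitted to point sets in roundness measurement and in the planning of ring-shaped facilities, see Drezner et al. [8]. The Euclidean minisum model is analyzed in [6, 15], and Har-Peled [10] approximates its optimum in linear time. Brimberg et al. [5] replace the Euclidean norm by an arbitrary one. Körner et al. [12] use one norm $k_1$ for the shape of the circle and another norm $k_2$ for distances. The monograph [11] surveys the area.

For polyhedral norms with $s$ and $t$ fundamental directions, the main result of [12] is a finite dominating set (FDS) of size $O((nst)^3)$. It depends on the points and the norms, but not on the weights. We ask how far this result can be improved. Our first answer is that $st$ can be replaced by $s+t$, and that the resulting bound is tight in all three parameters (Theorems 1 and 2).

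A large FDS does not by itself make a location problem difficult. The usual candidate grid of the rectangular Weber problem has $n^2$ points, yet the problem is a linear program with $4n$ inequalities. Ward and Wendell [17] give such programs for all block norms. One might therefore hope to replace the cubic candidate set by a small linear program with auxiliary variables, or by a moderate number of them.

Our main result rules this out in general (Theorem 3). For a fixed pair of norms satisfying two algebraic conditions, linear formulations need $n^{3-o(1)}$ inequalities in the worst case. The constraints may depend on the given points in any way, as long as the weights enter only the objective. The conditions hold when $k_2=\ell_1$ and the unit circle of $k_1$ has as vertices the twelve integer points of $x_1^2+x_2^2=25$. The proof also covers higher dimensions, which [12] suggests for further study.

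We know of no earlier lower bound on linear formulations of circle location. For the related problem of placing one polygon inside another, Künnemann and Nusser [13] derive bounds on running time from $k$-SUM hypotheses, of which the case $k=3$ has since been refuted [1]. Our bounds are unconditional, but they concern candidate sets and linear programs, and not the running time of arbitrary algorithms.

The framework of linear formulations and the covering argument in Theorem 3 are due to Yannakakis [18]. Rothvoss [16] shows that a polynomially solvable problem can require very large formulations. Kwan et al. [14] construct low-dimensional polytopes whose formulations are almost as large as their vertex sets. The difficulty in our setting is that only a bounded number of directions is at our disposal, since both norms are fixed. We borrow carry-free digit expansions from Behrend [4] and the use of random polynomials from constructions such as Bukh's [7]. The case distinction in Lemma 6 follows the sunflower method [9], as used for monotone circuits in [2].

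Section 2 fixes the notation. Sections 3 and 4 describe the point-circle distance locally and show how to confine the optimal circles to a small region. Section 5 treats dominating sets, Sect. 6 treats linear formulations, and Sect. 7 lists open questions.

## 2 Problem statement and notation

Let $k_1,k_2$ be polyhedral norms on $\mathbb R^\nu$, $\nu\ge2$, with unit balls $B_1,B_2$. A norm is *rational* if its unit ball has rational vertices. We write $k_2^\circ$ for the dual norm of $k_2$, $h$ for the support function of $B_1$, and $|\cdot|$ for the Euclidean norm. In the plane, $s$ and $t$ are the numbers of vertices of $B_1$ and $B_2$.

In every dimension we call $X+rB_1$, $r\ge0$, a *disc* and its boundary a *circle*. We describe both by
$$Z=(X,\rho)\in\mathbb R^D,\qquad \rho=r-1,\qquad D=\nu+1 .$$
Let $d(Z,A)$ be the $k_2$-distance from the point $A$ to the circle $Z$. Given fixed points $A_1,\dots,A_n$ with positive weights $w_i$, the problem is
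$$\operatorname{opt}(w)=\min_Z\ \sum_{i=1}^n w_i\,d(Z,A_i). \tag{GP}$$

An *FDS* for the fixed points is a finite set of circles that contains an optimal circle for every $w>0$.

A *linear formulation of size $N$* consists of a polyhedron $Q$ of any dimension, described by linear equations and $N$ linear inequalities, and an affine map $\pi:Q\to\mathbb R^n$ such that
$$\operatorname{opt}(w)=\min_{y\in Q}\ w\cdot\pi(y)\qquad\text{for all } w>0 .$$

An FDS with $N$ elements gives a formulation of size $N$ in which $Q$ is a simplex. More generally, suppose that $\operatorname{opt}(w)$ is the least value of several programs of this form, of sizes $N_i$, for instance one for each cell of a tessellation. Then disjunctive programming [3] gives a single formulation of size $\sum_i(N_i+1)$.

Both notions can be expressed through the set
$$\mathcal P=\operatorname{conv}\{(d(Z,A_1),\dots,d(Z,A_n)) : Z\text{ a circle}\}+\mathbb R^n_{\ge0},$$
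which is a polyhedron by the proof of Theorem 1. A smallest FDS has one circle for each vertex of $\mathcal P$. The pair $(Q,\pi)$ is a formulation exactly when $\pi(Q)+\mathbb R^n_{\ge 0}=\mathcal P$. Deleting fixed points projects $\mathcal P$ and increases neither minimum size. Hence it suffices to construct examples with *at most* $n$ points.

## 3 Point-circle distance

We begin with two formulas for the distance.

**Lemma 1** *(a) We have*
$$d(Z,A)=\Big|\max_{k_2^\circ(u)=1}\big(u\cdot(A-X)-r\,h(u)\big)\Big| .$$
*The maximum may be restricted to a finite symmetric set $U$ that depends only on the norms. In the plane, $|U|\le s+t$.*

*(b) Let $B_1$ be described by finitely many inequalities $u\cdot Y\le h_u$ with $k_2^\circ(u)=1$. Put*
$$L_u(Z)=u\cdot X+h_u\rho,\qquad \gamma_u=h_u-u\cdot A+L_u(Z),\qquad \gamma=\min_u\gamma_u .$$
*Then $d(Z,A)=|\gamma|$ if $\gamma\ge0$, and also if $\gamma<0$ and $A+\gamma F$ lies in the disc for some $F\in B_2$.*

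*Proof* If $A$ is outside the disc, its distance is the least $\mu$ with $A\in X+rB_1+\mu B_2$. If $A$ is in the disc, its distance is the largest $\mu$ with $A+\mu B_2\subseteq X+rB_1$. Comparing support functions gives the formula in (a).

The maximand is affine on each cell of the subdivision of the dual unit sphere by the normal fan of $B_1$. So we may take for $U$ the vertices of this subdivision. In the plane these are the edge normals of $B_1$ and $B_2$.

In (b), $\gamma_u$ is the slack of $A$ in an inequality of the disc. If $\gamma\ge0$, then $A+\mu B_2$ lies in the disc exactly when $\mu\le\gamma$. If $\gamma<0$, the most violated inequality gives $d(Z,A)\ge|\gamma|$, and the point $A+\gamma F$ gives equality. □

Let $L\ne0$ be a linear form on $\mathbb R^D$ and $\sigma=\pm1$. We call the signed form $(\sigma,L)$ *available* if there are $\kappa>0$ and points $A(c)$, for all small $|c|$, such that
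$$d(Z,A(c))=\sigma\kappa\,|L(Z)-c|+\text{an affine function of }Z$$
on a neighborhood of $Z=0$ that is independent of $c$. Thus one fixed point produces a convex or concave kink at a position of our choice. Multiplying $L$ by a nonzero number preserves availability.

**Lemma 2** *Describe $B_1$ by its facet inequalities, normalized as in Lemma 1(b).*

*(a) For every facet $u$, the form $(+1,L_u)$ is available.*

*(b) If $u,u'$ are adjacent facets and $u\cdot F=u'\cdot F=1$ for some $F\in B_2$, then $L_u-L_{u'}$ is available with both signs.*

*Proof* (a) Take $a$ in the relative interior of the facet and $F\in B_2$ with $u\cdot F=1$. For small $c$ and $Z$, Lemma 1(b) gives $d(Z,a+cF)=|L_u(Z)-c|$.

(b) Take $a\in B_1$ at which exactly the inequalities $u,u'$ are tight, and a vector $E$ with $u\cdot E=1$ and $u'\cdot E=-1$. Fix a small $\mu>0$ and put $A(c)=a+\sigma\mu F+cE$. If $c$ and $Z$ are small compared with $\mu$, then
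$$\gamma=\min\{\gamma_u,\gamma_{u'}\}=-\sigma\mu+\tfrac12(L_u+L_{u'})(Z)-\big|\tfrac12(L_u-L_{u'})(Z)-c\big| ,$$
and $\gamma$ has sign $-\sigma$. The point $A(c)+\gamma F$ satisfies the inequalities $u,u'$ of the disc. It satisfies the others because it is close to $a$. Hence $d(Z,A(c))=-\sigma\gamma$. □

## 4 Confining the optimal solutions

Lemma 2 is local. We now show that a few additional points force all optimal circles into a small neighborhood of $Z=0$ and supply an arbitrary linear term there. Section 5 needs this uniformly under small changes of the norms.

A *facet functional* of a symmetric polytope is a vector $v$ such that $v\cdot Y\le1$ defines a facet. Fix a symmetric polytope $B$ with nonempty interior. Let $\Sigma$ contain one point $a$ from the relative interior of each facet, and let $v_a$ be the functional of that facet. Define the norm
$$\|Z\|=\max_{a\in\Sigma}|v_a\cdot X+\rho| .$$

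**Lemma 3** *For every $\Lambda\ge1$ there is $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, and suppose that*

*(i) $B_1$ coincides with $B$ within Euclidean distance $1/\Lambda$ of $\Sigma$, and every facet functional of $B_1$ is within $\delta_0$ of some $v_a$;*

*(ii) $|Y|/\Lambda\le k_2(Y)\le\Lambda|Y|$ for all $Y$.*

*Let $g$ be the objective function of any instance, and let $L$ be any linear form. Add the points $(1+i\delta)a$ for $a\in\Sigma$ and $i=\pm1,\pm2$. They can be given positive weights such that the optimal circles of the enlarged instance are exactly the minimizers of $g+L$ on $\{\|Z\|\le\delta\}$.*

*Proof* All implied constants depend only on $B,\Sigma,\Lambda$. For small $Z$ the circle coincides with a hyperplane near each $a$. Hence there is $\delta_1>0$ such that, for small $\delta_0$ and $\|Z\|\le\delta_1$,
$$k_2^\circ(v_a)\,d(Z,(1+i\delta)a)=|i\delta-v_a\cdot X-\rho| .$$
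Put
$$H(Z)=\sum_{a\in\Sigma}\Big(k_2^\circ(v_a)\big[d(Z,(1+\delta)a)+d(Z,(1-\delta)a)\big]-2\delta\Big).$$
Then $H=0$ for $\|Z\|\le\delta$, and $H\ge2(\|Z\|-\delta)$ for $\delta\le\|Z\|\le\delta_1$.

We claim that $H(Z)>\delta_0$ whenever $\|Z\|>\delta_1$. Suppose that $H(Z)\le\delta_0$. Then every $a\in\Sigma$ is within $O(\delta_0)$ of the circle, so
$$\max_v\,\big(v\cdot a-1-(v\cdot X+\rho)\big)=k_1(a-X)-r=O(\delta_0), \tag{1}$$
where $v$ runs over the facet functionals of $B_1$. For any given $v$, choose $a$ with $v_a$ close to $v$. Then (1) shows that $v\cdot X+\rho\ge-O(\delta_0)$.

Now fix $a$ and let $v$ attain the maximum in (1). It follows that $v\cdot a\ge1-O(\delta_0)$. Since $v_{a'}\cdot a<1$ for $a'\ne a$, this forces $|v-v_a|\le\delta_0$ when $\delta_0$ is small. By (1), $v\cdot X+\rho=O(\delta_0)$, and so $v_a\cdot X+\rho=O(\delta_0)(1+\|Z\|)$. This holds for all $a$, which gives $\|Z\|=O(\delta_0)$ and proves the claim.

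On $\{\|Z\|\le\delta\}$, the points with $i=\pm2$ contribute positive multiples of $2\delta\mp(v_a\cdot X+\rho)$. Suitable positive weights make their total equal to $L$ plus a constant there. Let $g'$ be $g$ plus their contribution. This function is nonnegative and Lipschitz.

Weight the remaining points so that the objective is $g'+MH$ up to a constant. For large $M$, a circle with $\delta<\|Z\|\le\delta_1$ is worse than $\delta Z/\|Z\|$, and a circle with $\|Z\|>\delta_1$ is worse than $Z=0$. □

## 5 Finite dominating sets

The upper bound follows directly from Lemma 1.

**Theorem 1** *In the plane there is always an FDS of size $O(n^3(s+t)^3)$. For fixed polyhedral norms on $\mathbb R^\nu$ there is always an FDS of size $O(n^{\nu+1})$.*

*Proof* Let $\nu=2$. By Lemma 1(a), $d(Z,A)$ is the absolute value of the support function of the polytope
$$\operatorname{conv}\{(u,h(u)):u\in U\}\subseteq\mathbb R^3,$$
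evaluated at $(A-X,-r)$. This polytope has at most $s+t$ vertices and therefore at most $3(s+t)$ edges. For each edge, take the plane on which the affine functions belonging to its two ends agree. For each vertex, take the plane on which its function vanishes.

Doing this for all fixed points and adding the plane $r=0$, we obtain at most $4n(s+t)+1$ planes, whose normals span $\mathbb R^3$. Each cell of their arrangement in $\{r\ge0\}$ is a pointed polyhedron on which all $d(Z,A_i)$ are affine and nonnegative. Thus the distance vector of any circle is componentwise at least a convex combination of the distance vectors of vertices. The vertices form the required FDS.

For fixed norms on $\mathbb R^\nu$, use all pairs of elements of $U$ in place of the edges. This gives $O(n)$ hyperplanes in $\mathbb R^{\nu+1}$. □

**Theorem 2** *Let $n\ge19$, $s,t\ge4$ and $\max\{s,t\}\ge8$. There are planar norms whose unit circles have at most $s$ and at most $t$ vertices, and $n$ fixed points, for which every FDS has $\Omega(n^3(s+t)^3)$ elements. One may take $k_2=\ell_1$ if $s\ge t$, and $k_1=\ell_\infty$ if $t\ge s$.*

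*Proof* Put $m=\lfloor\max\{s,t\}/4\rfloor-1$ and $n'=\lfloor(n-16)/3\rfloor$. We use Lemma 3 with $B=[-1,1]^2$, $\Sigma=\{(\pm1,0),(0,\pm1)\}$ and $\Lambda=4$. It adds 16 points.

Fix $\theta>0$ small compared with $\delta_0$ and let $\omega=\theta/m$. For a parameter $\tau>0$, which will be chosen very small, define
$$G(y)=\omega\sum_{b=0}^{m-1}(y+\tau n'b)^+ .$$
This function is convex, has $m+1$ linear pieces with slopes in $[0,\theta]$, and vanishes for $y\le-\tau mn'$.

In each of two cases we construct independent linear forms $\xi_1,\xi_2,\xi_3$ and points $A_{i,\alpha}$, for $i=1,2,3$ and $\alpha=0,\dots,n'-1$, such that
$$d(Z,A_{i,\alpha})=\text{an affine function of }Z+\omega\sum_{b=0}^{m-1}\big(\tau(\alpha+n'b)-\xi_i(Z)\big)^++O(\tau^2) \tag{2}$$
for $\|Z\|=O(\tau)$. Here the implied constants may depend on $m$ and $n'$.

*Case 1: $s\ge t$.* Let $k_2=\ell_1$. Define $B_1$ by
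$$y_1+G(y_2-\tfrac12)\le1,\qquad y_2+G(y_1-\tfrac12)\le1,$$
and the same two inequalities for $-Y$. This polygon has at most $4(m+1)\le s$ sides and satisfies the hypotheses of Lemma 3.

Put $A_{1,\alpha}=(2,\frac12+\tau\alpha)$ and $\xi_1=x_2+\rho/2$. Lemma 1(b) with $F=(1,0)$ gives
$$d(Z,A_{1,\alpha})=2-x_1-r+\omega\sum_b\big(\tau\alpha-\xi_1(Z)+r\tau n'b\big)^+ .$$
Since $r=1+O(\tau)$, this is (2). The symmetries $Y\mapsto-Y$ and $(y_1,y_2)\mapsto(y_2,y_1)$ supply the other points, with $\xi_2=-x_2+\rho/2$ and $\xi_3=x_1+\rho/2$.

*Case 2: $t\ge s$.* Let $k_1=\ell_\infty$. Let $k_2(Y)$ be the maximum of $K(\pm y_1,\pm y_2)$ over the four choices of signs, where
$$K(Y)=y_1+y_2+\omega\sum_b\big(2y_1-y_2+\tau n'b\,(y_1+y_2)\big)^+ .$$
This is a norm whose unit circle has at most $4(m+1)\le t$ sides, and $\ell_1\le k_2\le(1+3\theta)\ell_1$ for small $\tau$. It equals $K$ near $(\frac13,\frac23)$.

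Put $A_{1,\alpha}=(\frac43,\frac53)+\frac{\tau\alpha}3(1,-1)$. Since $k_2$ is invariant under sign changes, it is monotone in $|y_1|$ and $|y_2|$. Hence the corner $X+r(1,1)$ is a nearest point of the square, and
$$d(Z,A_{1,\alpha})=K(Y)\quad\text{for }Y=A_{1,\alpha}-X-r(1,1).$$
Here $y_1+y_2=1+O(\tau)$ and $2y_1-y_2=\tau\alpha-\xi_1(Z)$ with $\xi_1=2x_1-x_2+\rho$. This is (2). Reflections in the axes supply the other points, with $\xi_2=-2x_1-x_2+\rho$ and $\xi_3=2x_1+x_2+\rho$.

In both cases give the points $A_{i,\alpha}$ weight one. Up to an affine function and an error $O(\tau^2)$, their objective is
$$\omega\sum_{i=1}^3\ \sum_{c=0}^{mn'-1}(\tau c-\xi_i(Z))^+ . \tag{3}$$
For $\mathbf c\in\{0,\dots,mn'-1\}^3$, define $Z_{\mathbf c}$ by $\xi_i(Z_{\mathbf c})=\tau c_i$. Choose $\delta=O(\tau)$ with $\|Z_{\mathbf c}\|\le\delta$ for all $\mathbf c$.

The slope of each inner sum in (3), including the factor $\omega$, jumps by $\omega$ at each breakpoint. After adding a suitable linear form, (3) therefore exceeds its value at $Z_{\mathbf c}$ by at least $\frac\omega2\max_i|\xi_i(Z)-\tau c_i|$. For small $\tau$ we have $\delta\le\delta_0$, and the error is less than $\omega\tau/8$. Lemma 3 then gives weights for which every optimal circle satisfies
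$$\max_i|\xi_i(Z)-\tau c_i|<\tau/2 .$$
These $(mn')^3$ regions are disjoint, and the fixed points do not depend on $\mathbf c$. Every FDS must meet each region. □

## 6 Linear programming formulations

From now on the norms are fixed. We call the pair $(k_1,k_2)$ *rich* if there are available signed forms $(\sigma_j,L_j)$, $j=1,\dots,J$, with rational coefficient vectors $\lambda_j$, such that

- **(R1)** every quadratic form on $\mathbb R^D$ is a nonnegative combination of the forms $\sigma_jL_j^2$;
- **(R2)** no nonzero homogeneous polynomial of degree four vanishes at all $\lambda_j$.

### Rich pairs of norms

**Example 1** Let $k_2=\ell_1$, and let $B_1$ have the vertices $(\pm5,0)$, $(0,\pm5)$, $(\pm4,\pm3)$, $(\pm3,\pm4)$. We show that this pair is rich.

By Lemma 2(a), the twelve sides make the coefficient vectors
$$(\pm3,\pm1,15),\qquad(\pm1,\pm3,15),\qquad(\pm1,\pm1,7)$$
available with sign $+1$. Lemma 2(b) applies at every vertex, with $F\in\{(\pm1,0),(0,\pm1)\}$. For instance, the vertex $(4,3)$ gives $(1,1,7)-(1,\frac13,5)=\frac23(0,1,3)$. In this way
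$$(1,0,0),\qquad(1,0,\pm3),\qquad(0,1,0),\qquad(0,1,\pm3)$$
are available with both signs. The squares of these six forms span all quadratic monomials except $x_1x_2$. The squares of $x_1\pm x_2+7\rho$ contain this monomial with either sign. So (R1) holds.

Up to scaling, the set of eighteen vectors is invariant under sign changes of the coordinates $(a,b,c)$. It therefore suffices to check (R2) for quartics that are even or odd in each variable. There are two kinds.

The first kind is $ab$, $ac$ or $bc$ times a linear form in $(a^2,b^2,c^2)$. That form must vanish at $(9,1,225)$, $(1,9,225)$ and $(1,1,49)$. These vectors have determinant $320$, so the form is zero.

The second kind is even in all variables. If it vanishes at the last six vectors, it equals
$$\alpha\,c^2(c^2-9a^2-9b^2)+\alpha' a^2b^2 .$$
The vectors $(3,1,15)$ and $(1,1,7)$ give $\alpha'=-3375\alpha$ and $\alpha'=-1519\alpha$. Hence it is zero as well.

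**Lemma 4** *For every rational polyhedral norm $k_2$ on $\mathbb R^\nu$, $\nu\ge2$, there is a rational polyhedral norm $k_1$ such that $(k_1,k_2)$ is rich.*

*Proof* Choose linearly independent vertices $F,F'$ of $B_2$. Choose the following Euclidean unit vectors, all distinct up to sign:

- $\binom{\nu+1}2$ pairs of very close vectors in the interior of the normal cone of $B_2$ at $F$, and as many pairs for $F'$;
- $\binom{\nu+4}4$ single vectors $u$ that span $\mathbb R^\nu$, among which $(u\cdot F)(u\cdot F')$ takes both signs.

Define $B_1$ by $|u\cdot Y|\le1$ for all these vectors. Each vector defines a facet. Each sufficiently close pair $u,u'$ defines adjacent facets, because only these two inequalities are tight at $(u+u')/(1+u\cdot u')$. These properties survive small symmetric perturbations of the inequalities.

Normalize the inequalities as in Lemma 1(b). Under perturbation, the form $L_u$ of a single vector ranges, up to scaling, over an open set of linear forms. The form $L_u-L_{u'}$ of a pair belonging to $F$ ranges over an open subset of the space of forms vanishing at $(F,0)$. The same holds for $F'$.

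The $k$th powers of the rational elements of a nonempty open subset of a rational vector space span its $k$th symmetric power. We can therefore choose rational perturbations, one after another, with two effects. First, the fourth powers of the single forms span all quartic forms, which is equivalent to (R2). Second, in coordinates $z_i$ dual to a basis beginning with $(F,0),(F',0)$, the squares of the pair forms span all quadratic monomials except $z_1z_2$.

The pair forms are available with both signs by Lemma 2(b). The squares of the single forms contain $z_1z_2$ with both signs. This proves (R1). □

### Prescribing the objective on a lattice

Condition (R1) allows us to prescribe arbitrary functions of the $L_j$ at lattice points, although some forms are available with one sign only.

**Lemma 5** *For a rich pair there are linear forms $L_1,\dots,L_J$ with integer coefficients that satisfy (R2) and have the following properties.*

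*(a) If all $L_j(z)$ are integers, then $z\in\mathbb Z^D$.*

*(b) For every integer $R\ge1$ there are $O(R)$ fixed points and circles $Z(z)$, $z\in\{-R,\dots,R\}^D$, as follows. Let $g_j:\mathbb Z\to\mathbb R$ be any bounded functions such that*
$$\psi(z)=\sum_jg_j(L_j(z))$$
*is nonnegative on $\mathbb Z^D$ and has a zero in $\{-R,\dots,R\}^D$. Then there are positive weights for which $Z(z)$ is optimal if and only if $\psi(z)=0$.*

*Proof* Applying (R1) to $-\sum_j\sigma_jL_j^2$ gives a relation
$$\sum_j\sigma_jc_jL_j^2=0\qquad\text{with all }c_j>0 .$$
Applying (R1) to a positive definite form shows that the forms with $\sigma_j=+1$ span all linear forms. As they are rational, the vectors on which they all take integer values form a lattice of full rank. Choose rational coordinates $z$ in which this lattice is $\mathbb Z^D$. Scale the forms with $\sigma_j=-1$ so that their coefficients are integers, and adjust their $c_j$. This gives (a) and preserves (R2).

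Let $S(y)$ be the piecewise linear interpolant of $y^2$ at the integers. The difference $S(y)-y^2$ lies between $\frac12\operatorname{dist}(y,\mathbb Z)$ and $\operatorname{dist}(y,\mathbb Z)$. Put
$$\Phi(z)=\sum_j\sigma_jc_j\,S(L_j(z))=\sum_j\sigma_jc_j\big(S(L_j(z))-L_j(z)^2\big).$$
In the last sum, the terms with $\sigma_j=+1$ add up to a periodic function that vanishes exactly on $\mathbb Z^D$ and grows at least linearly near it. Their total is therefore at least $2\eta\operatorname{dist}(z,\mathbb Z^D)$ for some $\eta>0$.

For $\sigma_j=-1$, replace $(L_j,c_j)$ by $(KL_j,c_j/K^2)$ with a large integer $K$. The relation is preserved, and these terms become $O(1/K)\operatorname{dist}(z,\mathbb Z^D)$. We obtain
$$\Phi=0\ \text{ on }\mathbb Z^D,\qquad \Phi(z)\ge\eta\operatorname{dist}(z,\mathbb Z^D)\ \text{ on }\mathbb R^D .$$

Apply Lemma 3 with $B=B_1$ and a small fixed $\delta$. Let $Z(z)$ be the vector with coordinates $z$, multiplied by a factor of order $\delta/R$ such that $\|Z(z)\|\le\delta$ on $[-R,R]^D$. On the region $\|Z(z)\|\le\delta$, each $L_j(z)$ takes $O(R)$ integer values $c$. For each such pair $(j,c)$, availability provides a fixed point whose distance on this region is a positive multiple of $\sigma_j|L_j(z)-c|$ plus an affine function. These points and the points of Lemma 3 are our fixed points. If some of them coincide, we add their weights.

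Extend each $g_j$ by linear interpolation. For large $M$, all slope jumps of $g_j+M\sigma_jc_jS$ have sign $\sigma_j$. Hence positive weights produce $\psi+M\Phi$ on the region, up to an affine function, which we cancel by Lemma 3.

Finally, $\psi$ is Lipschitz and nonnegative on $\mathbb Z^D$. For large $M$, the function $\psi+M\Phi$ is thus nonnegative and vanishes exactly at the lattice zeros of $\psi$. □

### Random quadratic forms

We now construct random sets that will serve as sets of optimal and non-optimal circles.

Let $p$ be an odd prime, and let $W,V$ be finite-dimensional spaces over $\mathbb F_p$. Let $I$ be a finite index set that contains the nonzero linear forms on $W$. Choose quadratic forms $q_i$ on $V$, $i\in I$, independently and uniformly at random. An injective linear map $x:W\to V$ is called

- *null* if $q_i\circ x=0$ for all $i$;
- *marked* if there is a nonzero linear form $u$ on $W$ with $q_u\circ x=u^2$ and $q_i\circ x=0$ for all $i\ne u$.

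For a set $T$ of such maps, let $\operatorname{iso}(T)$ be the number of its null members if $T$ has no marked member. Otherwise let $\operatorname{iso}(T)=0$.

**Lemma 6** *For every $\varepsilon>0$ we have $\mathbb E\operatorname{iso}(T)=O(|T|^\varepsilon)$. The implied constant depends only on $p$, $|I|$, $\dim W$ and $\varepsilon$.*

*Proof* We use induction on $e=\dim W$. For $e=0$ we have $|T|\le1$. Let $e\ge1$, $T\neq\emptyset$ and $M=|T|^{\varepsilon/3}$. A *star* is a set $\{x:x(\lambda)=v\}$ with $\lambda\in W\setminus\{0\}$ and $v\in V\setminus\{0\}$.

*Case 1: Every nonempty subset of $T$ has more than a fraction $1/M$ of its members in some star.*

By greedy selection, $T$ is covered by at most $1+M\ln|T|$ stars. Moreover, $\operatorname{iso}(T)$ is at most the sum of the values of $\operatorname{iso}$ on the intersections of $T$ with these stars. So it suffices to prove $\mathbb E\operatorname{iso}(T^*)=O(|T|^{\varepsilon/3})$ for $T^*=\{x\in T:x(\lambda)=v\}$.

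Write $W=\langle\lambda\rangle\oplus W'$ and $V=\langle v\rangle\oplus V'$. Each $x\in T^*$ has the form
$$x(a\lambda+y)=(a+\alpha(y))\,v+x'(y)\qquad(a\in\mathbb F_p,\ y\in W'),$$
where $\alpha$ is linear and $x':W'\to V'$ is injective. At most $p^{e-1}$ maps $x$ give the same $x'$.

Let $b_i(v,v')=q_i(v+v')-q_i(v)-q_i(v')$. Condition on all values $q_i(v)$ and all linear forms $b_i(v,\cdot)$ on $V'$. The restrictions $q_i|_{V'}$ remain independent and uniform. If some $q_i(v)\ne0$, then $T^*$ has no null member. Otherwise
$$q_i(x(a\lambda+y))=(a+\alpha(y))\,b_i(v,x'(y))+q_i(x'(y)).$$

Let $T'$ consist of those $x'$, for $x\in T^*$, that satisfy $b_i(v,x'(\cdot))=0$ for all $i$. This set is determined by the conditioning. Identify the linear forms on $W'$ with the linear forms on $W$ that vanish at $\lambda$. If $x$ is null, then $x'$ belongs to $T'$ and is null. If $x'\in T'$ is marked, then so is $x$. Hence
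$$\operatorname{iso}(T^*)\le p^{e-1}\operatorname{iso}(T'),$$
and the induction hypothesis with $\varepsilon/3$ applies.

*Case 2: Some nonempty $S\subseteq T$ has at most a fraction $1/M$ of its members in every star.*

We show that $S$ has no marked member with probability $O(1/|T|)$. This gives $\mathbb E\operatorname{iso}(T)=O(1)$.

Let $\Gamma$ be the additive group of $I$-tuples of quadratic forms on $W$. Its order is a constant. If $S$ has no marked member, the map $x\mapsto q\circ x=(q_i\circ x)_i$ from $S$ to $\Gamma$ misses a value. By Fourier inversion, some nontrivial character $\chi$ of $\Gamma$ then satisfies
$$|a_\chi|\ge\frac1{|\Gamma|},\qquad\text{where } a_\chi=\frac1{|S|}\sum_{x\in S}\chi(q\circ x). \tag{4}$$

Represent linear maps by matrices and quadratic forms by symmetric matrices. Then
$$\chi((G_i)_i)=\zeta^{\sum_i\operatorname{tr}(C_iG_i)},$$
where $\zeta$ is a primitive $p$th root of unity and the $C_i$ are symmetric. At least one of them, say $C$, is nonzero. Let $k=\lceil3/\varepsilon\rceil$, and draw $x_1,\dots,x_{2k}$ independently and uniformly from $S$. Expanding the power and averaging over the $q_i$ gives
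$$\mathbb E|a_\chi|^{2k}\le\Pr\Big[\sum_{l=1}^{2k}(-1)^l\,x_lCx_l^{\mathsf T}=0\Big]. \tag{5}$$

Call an index $l$ *old* if the image of $x_l$ meets the sum of the earlier images nontrivially, and *new* otherwise. The images with new indices form a direct sum. Their terms in (5) therefore add up to a matrix of rank exactly $\operatorname{rank}C$ times the number of new indices. The other terms add up to a matrix of rank at most $\operatorname{rank}C$ times the number of old indices. So the sum can vanish only if at least $k$ indices are old.

Given $x_1,\dots,x_{l-1}$, the index $l$ is old only if $x_l$ lies in one of at most $p^e\cdot p^{2ek}$ stars. Thus (5) is at most
$$\binom{2k}k\Big(\frac{p^{e(2k+1)}}M\Big)^k=O(1/|T|).$$
By Markov's inequality and a union bound over $\chi$, the event (4) has probability $O(1/|T|)$. □

### The lower bound

Combining Lemmas 5 and 6 yields the main result.

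**Theorem 3** *Let $(k_1,k_2)$ be a rich pair of polyhedral norms on $\mathbb R^\nu$, and let $\varepsilon>0$. For all sufficiently large $n$ there are $n$ fixed points for which every linear formulation of (GP) has at least $n^{\nu+1-\varepsilon}$ inequalities.*

*This applies to the planar pair of Example 1, and to every rational polyhedral $k_2$ together with a suitable $k_1$ independent of $n$ and $\varepsilon$. Formulations of size $O(n^{\nu+1})$ always exist.*

*Proof* The second paragraph follows from Example 1, Lemma 4 and Theorem 1. For the first, take the forms $L_j$ of Lemma 5, with coefficient vectors $\lambda_j\in\mathbb Z^D$.

*Digits.* Fix an integer basis of the space of linear relations $\sum_jn_j\lambda_j=0$. Let $K$ be an integer that bounds the $\ell_1$-norms of these basis vectors and of all $\lambda_j$. Condition (R2) says that a certain integer matrix has full column rank, so it remains true modulo every large prime $p$. Fix such a prime and put
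$$\beta=3K^2p,\qquad W=\mathbb F_p^D,\qquad V=\mathbb F_p^m\quad(m\ge D).$$

Call an integer *regular* if it equals $\sum_{\mu=0}^{m-1}y_\mu\beta^\mu$ with integers $|y_\mu|\le Kp$. These digits are unique. For a regular integer $y$, let $\bar y\in V$ be its digit vector modulo $p$.

We claim that if $z\in\mathbb Z^D$ and all $L_j(z)$ are regular, then there is a linear map $x:W\to V$ with
$$\overline{L_j(z)}=x(\lambda_j)\qquad\text{for all }j. \tag{6}$$
Indeed, let $y_{j\mu}$ be the digits of $L_j(z)$. Each basic relation gives $\sum_\mu\big(\sum_jn_jy_{j\mu}\big)\beta^\mu=0$. The inner sums have absolute value less than $\beta$, so they all vanish. Hence $y_{j\mu}=L_j(\xi_\mu)$ for some $\xi_\mu\in\mathbb R^D$, and $\xi_\mu\in\mathbb Z^D$ by Lemma 5(a). Now take $x(\lambda)=(\lambda\cdot\xi_\mu\bmod p)_\mu$.

Conversely, every linear map $x:W\to V$ arises from vectors $\xi_\mu\in\{0,\dots,p-1\}^D$. Then $z_x=\sum_\mu\xi_\mu\beta^\mu$ satisfies (6) and lies in $[0,\beta^m]^D$.

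We use the $O(\beta^m)$ fixed points of Lemma 5 with $R=\beta^m$. Let $\Omega$ be the set of injective linear maps $W\to V$. Then $|\Omega|\ge p^{D(m-1)}$.

*Objective functions.* Let $I$ be the set of nonzero linear forms on $W$. Let $q=(q_u)_{u\in I}:V\to\mathbb F_p^I$ be any tuple of quadratic forms, and write $\mathbf e_u$ for the unit vectors of $\mathbb F_p^I$. Let $J_u$ be the number of indices $j$ with $u(\lambda_j)\neq0$. By (R2) applied to $u^4$, we have $J_u\ge1$. Define
$$g_j(y)=\begin{cases}0&\text{if $y$ is regular and }q(\bar y)=0,\\ -1/J_u&\text{if $y$ is regular and }q(\bar y)=u(\lambda_j)^2\,\mathbf e_u\ne0\text{ for some }u\in I,\\ J&\text{otherwise,}\end{cases}$$
and put $\psi(z)=1+\sum_jg_j(L_j(z))$.

We check that $\psi\ge0$ on $\mathbb Z^D$. This is clear if some term equals $J$, because all terms are at least $-1$. Otherwise (6) holds for some $x$. Put $G_u=q_u\circ x$. By the definition of the $g_j$, the quartic forms
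$$G_u\,(G_u-u^2)\qquad\text{and}\qquad G_u\,G_{u'}\quad(u\ne u')$$
vanish at every $\lambda_j$. By (R2) they are zero polynomials. So either all $G_u$ vanish and $\psi(z)=1$, or one $G_u$ equals $u^2$, the others vanish, and $\psi(z)=0$.

In particular, $\psi(z_x)=1$ for null $x\in\Omega$ and $\psi(z_x)=0$ for marked $x\in\Omega$. Absorb the constant $1$ into $g_1$ and apply Lemma 5. We obtain:

(∗) If $\Omega$ has a marked member, there are positive weights for which $Z(z_x)$ is optimal for every marked $x$ and for no null $x$.

*Counting inequalities.* Let $(Q,\pi)$ be a linear formulation of size $N$. Lemma 5 with $\psi=0$ gives positive weights for which all circles $Z(z_x)$ are optimal. Their distance vectors are therefore componentwise minimal in $\mathcal P=\pi(Q)+\mathbb R^n_{\ge0}$. So each of them equals $\pi(y_x)$ for some $y_x\in Q$.

For $i=1,\dots,N$, let $T_i$ be the set of $x\in\Omega$ for which the $i$th inequality is strict at $y_x$. Let $T_0=\Omega$. These sets do not depend on $q$. We claim that for every $q$,
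$$\#\{x\in\Omega:x\text{ is null}\}\le\sum_{i=0}^N\operatorname{iso}(T_i). \tag{7}$$

If no member of $\Omega$ is marked, the term $i=0$ suffices. Otherwise take the weights from (∗). The optimal solutions of the linear program form a face of $Q$. This face contains $y_x$ for every marked $x$ and for no null $x$. For each null $x$, some inequality $i$ is therefore tight on the whole face but strict at $y_x$. Then $x\in T_i$, and $T_i$ has no marked member. This proves (7).

Now choose $q$ uniformly at random. For injective $x$, the tuple $q\circ x$ is uniform in the group $\Gamma$ from the proof of Lemma 6. So $x$ is null with probability $1/|\Gamma|$, which does not depend on $m$. Taking expectations in (7) and applying Lemma 6 with any $\varepsilon'\in(0,1)$ gives
$$|\Omega|/|\Gamma|\le(N+1)\cdot O(|\Omega|^{\varepsilon'}).$$
Thus $N+1$ is at least a positive constant times $p^{D(1-\varepsilon')m}$.

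Given $n$, take the largest $m$ for which the bound $O(\beta^m)$ on the number of fixed points is at most $n$. Then $\beta^m$ is at least a positive constant times $n$. Hence $N+1$ is at least a positive constant times
$$n^{D(1-\varepsilon')\log p/\log(3K^2p)} .$$
Since $K$ does not depend on $p$, this exponent exceeds $D-\varepsilon=\nu+1-\varepsilon$ for small $\varepsilon'$ and large $p$. □

## 7 Conclusion

The dominating set of Körner et al. [12] can be reduced to $O(n^3(s+t)^3)$ circles, and no further in the worst case. For rich pairs of norms, arbitrary linear formulations improve on this cubic growth in $n$ by at most a factor $n^{o(1)}$. This is already so for rectangular distance and a fixed dodecagon, and the corresponding exponent in $\mathbb R^\nu$ is $\nu+1$.

Several questions remain. Richness is only a sufficient condition, and we have not determined the size of the smallest formulations for $k_1=k_2$, or for $k_1=\ell_\infty$ and $k_2=\ell_1$. We do not know whether the factor $n^{o(1)}$ can be removed, or how the size of a smallest formulation depends on $s$ and $t$. Finally, the covering argument is specific to exact linear programs, so semidefinite or approximate formulations may be much smaller.

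## References

1. Alman, J., Vassilevska Williams, V.: Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783 (2026)
2. Alon, N., Boppana, R.B.: The monotone circuit complexity of Boolean functions. Combinatorica **7**, 1–22 (1987)
3. Balas, E.: Disjunctive programming: properties of the convex hull of feasible points. Discrete Appl. Math. **89**, 3–44 (1998)
4. Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA **32**, 331–332 (1946)
5. Brimberg, J., Juel, H., Körner, M.-C., Schöbel, A.: Locating a general minisum 'circle' on the plane. 4OR **9**, 351–370 (2011)
6. Brimberg, J., Juel, H., Schöbel, A.: Locating a minisum circle in the plane. Discrete Appl. Math. **157**, 901–912 (2009)
7. Bukh, B.: Random algebraic construction of extremal graphs. Bull. Lond. Math. Soc. **47**, 939–945 (2015)
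8. Drezner, Z., Steiner, G., Wesolowsky, G.O.: On the circle closest to a set of points. Comput. Oper. Res. **29**, 637–650 (2002)
9. Erdős, P., Rado, R.: Intersection theorems for systems of sets. J. Lond. Math. Soc. **35**, 85–90 (1960)
10. Har-Peled, S.: How to get close to the median shape. In: Proceedings of the Symposium on Computational Geometry (2006). arXiv:2601.12529
11. Körner, M.-C.: Minisum Hyperspheres. Springer, New York (2011)
12. Körner, M.-C., Brimberg, J., Juel, H., Schöbel, A.: Geometric fit of a point set by generalized circles. J. Glob. Optim. **51**, 115–132 (2011)
13. Künnemann, M., Nusser, A.: Polygon placement revisited: (degree of freedom + 1)-SUM hardness and an improvement via offline dynamic rectangle union. arXiv:2111.02544 (2021)
14. Kwan, M., Sauermann, L., Zhao, Y.: Extension complexity of low-dimensional polytopes. Trans. Am. Math. Soc. **375**, 4209–4250 (2022)
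15. Nievergelt, Y.: Median spheres: theory, algorithms, applications. Numer. Math. **114**, 573–606 (2010)
16. Rothvoss, T.: The matching polytope has exponential extension complexity. J. ACM **64**, Article 41 (2017)
17. Ward, J.E., Wendell, R.E.: Using block norms for location modeling. Oper. Res. **33**, 1074–1090 (1985)
18. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. **43**, 441–466 (1991)
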